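# Multitask Learning with Unknown Similarity: from Reactive Tasks to the Exact Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing data between bandit tasks reduces regret, but the right amount of sharing depends on how similar the tasks are. Sessa, Laforgue, Cesa-Bianchi and Krause (2023) state that this similarity can be learned online at almost no cost. We determine the cost when the order of the tasks may react to past rewards, as it may in their analysis for known similarity. With $N$ tasks, $K$ arms and a long horizon $T$, let $R_0$ be the regret on identical tasks and $R_1$ the worst-case regret. We show that the Pareto-optimal pairs satisfy
$$R_0R_1=\widetilde\Theta\big(N^{2/3}\min\{N,K\}^{1/3}KT\big).$$
Not knowing the similarity therefore costs a factor $N^{1/12}\min\{N,K\}^{1/6}$, up to logarithms. The lower bound holds for randomized learners and known Gaussian noise. It lets tasks leave selectively, so that those which stay look alike. The matching algorithm applies to general kernels and rests on a test of similarity that tolerates such departures. As a consequence, no learner attains the adaptive guarantee of Sessa et al. under reactive arrivals. Their algorithm also misses it for a fixed order, in which case ours attains it for long horizons.

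## 1 Introduction

A learner that serves $N$ users can pool their feedback or treat each user separately. Pooling saves a factor $\sqrt N$ in regret when the users are identical, and can cause linear regret when they are not. Sessa et al. [15], building on [7], interpolate between the two options using a parameter $\epsilon$, the largest distance of a task from the average task. Since $\epsilon$ is rarely known, they also propose `AdaMT-UCB`. Their Theorem 3 states that it nearly matches the bound available for known $\epsilon$.

Their analysis for known $\epsilon$ puts no restriction on the order of the tasks. They use this freedom in their active learning result, where each task is selected from past observations. It also matters in applications, because whether a user returns depends on the user's tastes and past experience. We call such arrivals *reactive*.

In this work, we find *every regret guarantee that can be achieved* under reactive arrivals without knowing $\epsilon$, for finitely many arms and long horizons. We first prove a *lower bound* for general kernels, which shows that adaptation has a polynomial price in $N$. We then give a *matching algorithm*. With two arms, the product of the regret on identical tasks and the worst-case regret is $N^{2/3}T$. This lies strictly between the value $N^{1/2}T$ of free adaptation and the value $NT$ given by generic model selection, see Table 1.

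| Result | Type | $R_0R_1/(KT)$ |
|---|---|---|
| Separate minimax bounds [2] | lower bound | $N^{1/2}$ |
| Generic model selection [1, 13] | upper bound | $N$ |
| This work | both | $N^{2/3}\min\{N,K\}^{1/3}$ |

*Table 1: Bounds on the optimal trade-off with $K$ arms, up to logarithmic factors.*

**Related work.** Regret bounds for a known level of heterogeneity appear in [8, 12, 18]. For an unknown level, Wang et al. [18] prove a gap-dependent lower bound, which they note is vacuous for small gaps. They conjecture that their loss in worst-case regret is unavoidable. Their tasks are played concurrently and compared in the sup norm, so our result does not settle that conjecture. Limits to adaptation in batch multitask classification are studied by Hanneke and Xu [10].

The closest lower bound is that of Marinov and Zimmert [13] for model selection with adaptive contexts. From it we take the idea of replacing a context once the learner has explored it. Their adaptive bound requires low regret against the small policy class in *every* environment, including those where that class is visibly wrong. Here low regret is required only when the tasks really are similar, so the learner may test for similarity. The new difficulty is to defeat every such test. We do so by splitting the learner's posterior, in the manner of Aumann and Maschler [4]. Adaptive adversaries are also known to make mean testing harder in the different setting of contaminated samples [6].

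Our pooled learner is a variant of the algorithm of Hong et al. [11], who combine log-determinant designs with importance-weighted estimates. Random checks on a running learner come from non-stationary bandits [3, 19], and quadratic statistics were used for model selection in [9]. Our contribution on this side is a test that remains optimal under reactive arrivals.

**Notation.** Unmarked norms are RKHS norms, and $\|v\|_A^2=\langle v,Av\rangle$. We write $f^*=\sup_xf(x)$, and $f(p)$ for the mean of $f$ under a distribution $p$. For a finite domain $\mathcal X$, the notation $a\lesssim b$ means $a\le C\ln^{C}(NT|\mathcal X|)\,b$ with $C$ universal. Finally,
$$H_K=N^{2/3}\min\{N,K\}^{1/3}.$$

## 2 Lower Bounds for Unknown Task Similarity

This section sets up the problem, states the lower bound, and draws its consequences for [15]. The Supplementary Material contains the proofs.

### 2.1 Multitask Online Learning

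Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le1$ and RKHS $\mathcal H$. There are $N\ge2$ unknown tasks $f_1,\dots,f_N\in\mathcal H$ with $\|f_i\|\le1$. Their *deviation* is $\max_i\|f_i-f_{\rm avg}\|$, where $f_{\rm avg}=\frac1N\sum_if_i$. This is the setting of [15] with $B=1$.

In round $t\le T$, nature reveals $i_t$, the learner plays $x_t$, and it observes $y_t=f_{i_t}(x_t)+\xi_t$. The noise is i.i.d., centered and 1-sub-Gaussian. The learner knows $k$, $N$ and $T$, and may randomize.

An *environment* consists of the tasks, the noise law and an arrival rule. The rule selects $i_t$ from the past tasks, actions and rewards, and from its own randomness. Different environments may have different rules. The *regret profile* of a learner is
$$R(\epsilon)=\sup\ \mathbb E\sum_{t=1}^T\big(f_{i_t}^*-f_{i_t}(x_t)\big),\qquad \epsilon\in[0,2],$$
where the supremum is over environments with deviation at most $\epsilon$. Thus $R_0=R(0)$ and $R_1=R(2)$. We write $R^{\rm obl}(\epsilon)$ when the sequence $(i_t)$ is required to be fixed in advance.

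### 2.2 A Lower Bound for Reactive Arrivals

The construction needs $K$ directions in which a task can deviate, each of which is costly to inspect.

**Definition 1.** A kernel has *$(K,\kappa,\beta)$-probes* if there are $h_0,\dots,h_K\in\mathcal H$ with $\|h_a\|\le\kappa$, $|h_a|\le1$ and $h_a^*=1$, such that $h_1,\dots,h_K$ have disjoint supports and
$$1-h_0(x)\ge\beta\sum_{a=1}^Kh_a(x)^2\quad\text{for all }x.$$

The *$(K+1)$-armed kernel* $k(x,x')=\mathbf 1\{x=x'\}$ on $\{0,\dots,K\}$ has $(K,1,1)$-probes, namely the indicators of the arms. Every kernel with $\dim\mathcal H\ge2$ and $k(x_0,x_0)=1$ for some $x_0$ has probes with $K=1$. The Matérn-$\nu$ kernel on $[0,1]^D$ has $(K,C_0K^{\nu/D},1)$-probes for every $K$. Appendix A.2 verifies the last two statements.

**Theorem 1 (Lower bound).** *Suppose the kernel has $(K,\kappa,\beta)$-probes with $\beta>0$, and let $0<\Delta\le\min\{H_K/(96N),\,1/(6\kappa)\}$. For every horizon and every learner,*
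$$R(0)\le10^{-6}\,\frac{\beta KH_K}{\Delta}\quad\Longrightarrow\quad R(6\kappa\Delta)\ge\frac{\Delta T}{16}.$$
*This holds even if the noise is known to be standard Gaussian.*

The exponents arise as follows. Each task secretly raises or lowers one of $K$ inferior arms by an amount of order $\Delta$. Nature presents one task at a time. When the rewards begin to reveal the sign of the change, nature may replace the task. It does so with probabilities that keep the two signs balanced, to a relative accuracy $u$, on the event that the task stays.

A task then survives about $uK/\Delta^2$ exploratory pulls. Each pull adds about $u^2\Delta^2/K^2$ to the divergence from an environment with identical tasks. The total divergence is of order $Nu^3/K$, so we can take $u$ of order $\min\{1,(K/N)^{1/3}\}$. A learner that exhausts all the tasks pays about $NuK/\Delta$ when they are identical. A learner that does not exhaust them pays about $\Delta T$ when they differ.

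For Matérn kernels, independent learning has regret $R^{\rm ind}=N(T/N)^{(\nu+D)/(2\nu+D)}$ up to logarithms [11, 17]. A learner that preserves this guarantee gains essentially nothing when the tasks are identical.

**Corollary 1.** *For the Matérn-$\nu$ kernel on $[0,1]^D$ there are constants $c,C>0$ with the following property. If $A\ge1$ and $T\ge CA^{2+D/\nu}N^{2+2\nu/D}$, then every learner with $R(2)\le AR^{\rm ind}$ has $R(0)\ge cA^{-1-D/\nu}R^{\rm ind}$.*

### 2.3 Consequences for `AdaMT-UCB`

Take two arms and the candidate set $\mathcal E=\{T^{-2},2\}$. Theorem 3 of [15], at confidence level $1/T$, would give
$$R(0)\lesssim\sqrt T\qquad\text{and}\qquad R(2)\lesssim\sqrt{NT}.\tag{1}$$
For $T=N^3$, Theorem 1 shows that the first bound forces $R(2)\gtrsim N^{2/3}\sqrt T$. Hence no learner satisfies (1).

With a fixed tie-breaking rule, `AdaMT-UCB` is deterministic. It therefore also fails for a fixed order, for an elementary reason.

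**Proposition 1.** *Take two arms, and let $N$ divide $T$. Every deterministic learner with $R^{\rm obl}(0)\le N/4$ has $R^{\rm obl}(2)\ge T/8$.*

For $T=N^{3/2}$ this contradicts the oblivious version of (1). The gap in the proof in [15] is the step that bounds $f_{i_t}^*-\mathrm{lcb}^{e^\star}_{t-1}(i_t,x_t)$ by the confidence width of the well-specified learner $e^\star$. That step needs $x_t$ to maximize the upper confidence bound of $e^\star$, whereas $x_t$ was chosen by another learner. This issue does not concern their confidence intervals or their bounds for known $\epsilon$.

## 3 Matching Guarantees through Auditing

This section shows that Theorem 1 is tight. Let $\mathcal X$ be finite and $\phi(x)=k(x,\cdot)$. Define
$$\Sigma(p)=\mathbb E_{x\sim p}\,\phi(x)\phi(x)^\top,\qquad V(p)=\Sigma(p)+I/T,\qquad d=\Big\lceil\max_p\operatorname{tr}\big(\Sigma(p)V(p)^{-1}\big)\Big\rceil.$$
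The effective dimension $d$ is at most $|\mathcal X|$. It is also at most $4\gamma_T^{\rm st}+1$, where $\gamma_T^{\rm st}$ is the single-task maximum information gain (Appendix B.1).

### 3.1 Algorithm and regret guarantees

The basic component ignores task identities. It may be given only some of the rounds. Its exploration rates $\alpha_t\in[0,1/2]$ are zero unless stated otherwise.

> **Algorithm 1: `Pool`$(\Delta)$, for $\Delta\in[0,1]$.** Set $g_0=0$. For epochs $m=0,1,\dots$:
> 1. Let $n_m=d4^m$, $\Delta_m=\max\{2^{-m},\Delta\}$ and $\eta_m=\Delta_m/d$.
> 2. Let $p_m$ maximize $g_m(p)+\eta_m\ln\det V(p)$. Put $V_m=V(p_m)$ and $\sigma_m(x)=\|\phi(x)\|_{V_m^{-1}}$.
> 3. For $n_m$ rounds, play $x_t\sim q_t=(1-\alpha_t)p_m+\alpha_tp_0$ and form $v_t=V(q_t)^{-1}\phi(x_t)y_t$.
> 4. Let $\hat v$ be the mean of these $v_t$. Let $g_{m+1}$ minimize $\max_x|g(x)-\hat v(x)|/\sigma_m(x)$ over $\|g\|\le1$, with $0/0=0$.

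We measure residuals with the matrix $A_m=(V_m^{-1}+dI)^{-1}$.

**Lemma 1.** *Suppose all tasks that can be given to a copy of `Pool`$(\Delta)$ lie within distance $\epsilon$ of some $f_\circ$ with $\|f_\circ\|\le1$. With high probability, for each epoch $m$ and each such task $i$:*

*(a) $f_i^*-f_i(p_m)+|f_i^*-g_m(p_m)|\lesssim\Delta_m+\epsilon$;*

*(b) if $\epsilon\le\Delta$, then $\|f_i-g_m\|_{A_m}^2\lesssim\Delta^2/d+d/n_m$.*

*The sum of $\Delta_m$ over the first $n$ rounds of the copy is at most $n\Delta+3\sqrt{dn}$.*

In particular, a single copy of `Pool`$(0)$ has regret $\lesssim\sqrt{dT}+\epsilon T$, and one copy per task has regret $\lesssim\sqrt{NdT}$. To choose between them, we give a small random fraction of the rounds to an *auditor*. The auditor maintains a forecast $b_t$ of $f_{i_t}^*$, and raises an alarm if that forecast cannot be trusted.

**The auditor.** Let $H=H_d$. If $d>N$, the auditor runs one copy of `Pool`$(0)$ per task and never raises an alarm. If $d\le N$, it runs one copy of `Pool`$(\Delta)$ together with the test below. In both cases $b_t$ is the current value of $g_m(p_m)$ in the copy responsible for $i_t$, whether or not round $t$ is audited.

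Let $J=\lceil4(N/d)^{1/3}\rceil$ and $\ell_j=d2^j$. Suppose an audited round is the $s$-th audited visit of its task in the current epoch. Its *level* is the least $j\ge0$ with $s\le2J\ell_j$, and it uses $\alpha_t=2^{-j-1}$. For $j\ge1$, let $\bar v_t$ be the mean of $v$ over the previous $\ell_j$ audited visits of the same task. Summing over the level-$j$ rounds of the current epoch so far, define
$$U_j=\sum_t\big\langle\bar v_t-g_m,\ A_m(v_t-g_m)\big\rangle\quad(j\ge1),\qquad S_j=\sum_t\|f_{i_t}-g_m\|_{A_m}^2\quad(j\ge0).$$
The auditor raises an alarm as soon as some $U_j$ exceeds $P_1H$. Here $P_1$, and $P_2$ below, are polylogarithmic factors fixed in Appendix B.

**Lemma 2 (Testing under reactive arrivals).** *Let $d\le N$. With high probability, at all times and for all $j\ge1$,*
$$|U_j-S_j|\lesssim H+\sqrt{S_j}+\sqrt{HS_{j-1}}.$$

The window covers only about a $1/J$ fraction of a task's history. Discarding the rest raises the noise in $U_j$ to $\sqrt{NJd}$. In return, by choosing when a task leaves, nature can bias only its last window, and the resulting error is of order $\sqrt{NS_{j-1}/J}$. Balancing $\sqrt{NJd}$ against $N/J$ gives the value $H_d$ found in the lower bound.

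> **Algorithm 2: `AuditMT`$(r)$.** Let $\Delta=\max\{dH/r,\sqrt{Nd/T}\}$. If $\Delta\ge1$, run `Pool`$(0)$ throughout. Otherwise let $\rho=dH/(\Delta^2T)$, and in each round:
> 1. Observe $i_t$. With probability $\rho$, give the round to the auditor. Otherwise give it to a single main copy of `Pool`$(0)$.
> 2. Raise an alarm if the auditor does, or if $\sum_{s\le t}(b_s-y_s)>P_2\Delta T$.
>
> After the first alarm, run a fresh copy of `Pool`$(0)$ for each task.

**Theorem 2 (Upper bound).** *Let $T\ge N^3$ and $r\ge\sqrt{dT}$. For all $\epsilon\in[0,2]$ simultaneously, `AuditMT`$(r)$ satisfies*
$$R(\epsilon)\lesssim r+\min\Big\{\epsilon T,\ \sqrt{NdT}+\frac{dHT}{r}\Big\},\qquad H=H_d.$$
*If it is run with $J=4$ and $H=\sqrt{N\min\{N,d\}}$, the same bound holds for $R^{\rm obl}$ with that value of $H$.*

Taking $r=d\sqrt T$ in the second statement gives
$$R^{\rm obl}(\epsilon)\lesssim d\sqrt T+\min\{\epsilon T,\sqrt{NdT}\}.$$
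For fixed orders and $T\ge N^3$, this restores the guarantee stated in [15] up to logarithms, with a smaller $\epsilon$-dependent term. It also shows that Theorem 1 needs reactive arrivals.

An infinite domain can be replaced by a $1/T$-net of $\phi(\mathcal X)$. In fixed dimension, squared exponential and linear kernels have nets of polynomial size and polylogarithmic information gain [16]. For these kernels, when they have probes with $K=1$, Theorems 1 and 2 match. For $T\ge N^3$ and $\sqrt T\le r\le N^{1/6}\sqrt T$, the best worst-case regret compatible with $R(0)\lesssim r$ is $N^{2/3}T/r$, up to logarithms and constants that depend on the kernel.

### 3.2 The exact price of adaptation

With finitely many arms, the two theorems also match in $K$ and in $\epsilon$. Let
$$\Psi_r(\epsilon)=r+\min\Big\{\epsilon T,\ \sqrt{NKT}+\frac{KH_KT}{r}\Big\}.$$

**Theorem 3 (All achievable profiles).** *Consider the $(K+1)$-armed kernel with $T\ge\max\{N^3,K\}$.*

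*(i) For every $r\ge\sqrt{KT}$, some learner has $R(\epsilon)\lesssim\Psi_r(\epsilon)$ for all $\epsilon$.*

*(ii) For every learner there is $r\ge\sqrt{KT}$ such that $R(\epsilon)\ge c\,\Psi_r(\epsilon)$ for all $\epsilon$, where $c>0$ is universal.*

Let $R^\star(\epsilon)$ be the infimum of $R(\epsilon)$ over learners, that is, the minimax regret when $\epsilon$ is known.

**Corollary 2.** *For the $(K+1)$-armed kernel with $T\ge N^2\max\{N,K\}$, up to logarithmic factors,*
$$\inf_{\rm learner}\ \sup_\epsilon\ \frac{R(\epsilon)}{R^\star(\epsilon)}=N^{1/12}\min\{N,K\}^{1/6}.$$

When $K\ll N$, testing gives a polynomial gain over generic model selection. When $K\ge N$, it gives none. In that regime, a learner that matches independent learning in the worst case does no better on identical tasks.

## 4 Future Directions

Theorem 1 holds for every horizon, but our upper bound assumes $T\ge N^3$. For shorter horizons, the cost of exploring each new task at least once may change the trade-off. We have also not matched the two bounds for all kernels with polynomial information gain. Finally, our hard arrival rules depend on the tasks. It would be useful to know the price of adaptation when departures depend on the observed rewards through a single rule known to the learner.

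---

# Supplementary Material

## A Lower Bounds for Unknown Task Similarity

### A.1 Proof of Theorem 1

Set
$$\mu=3\Delta,\qquad u=\frac{H_K}{32N},\qquad m=\frac{uK}{48\mu^2},\qquad I^*=\frac{Nm}{4}=\frac{KH_K}{55296\,\Delta^2}.$$
Then $\mu\le u\le1/32$ and $Nu^3/K\le32^{-3}$. Call $\iota(x)=\sum_{a\ge1}h_a(x)^2\le1$ the *information* of action $x$. The noise is standard Gaussian throughout.

**The tasks.** In the *null* environment, every task equals $\Delta h_0$. In an *alternative* environment, task $i$ has a type $\theta_i=(a_i,s_i)\in[K]\times\{\pm1\}$, and
$$f_i=\Delta h_0+s_i\mu h_{a_i}.$$
Thus $\|f_i\|\le4\kappa\Delta\le1$, and the deviation is at most $6\kappa\Delta$.

**The arrival rules.** Nature presents task 1 until it is dropped, then task 2, and so on. Once task $N$ is dropped, the tasks are *exhausted* and nature presents task $N$ forever. Rounds up to exhaustion are *live*.

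Nature keeps a weight $w(\theta)$ for each type, reset to 1 whenever a new task starts. Write $|w|=\frac1{2K}\sum_\theta w(\theta)$. After a live round with action $x$ and reward $y$, it computes
$$\begin{aligned}
\tilde w(a,s)&=w(a,s)\exp\!\big(s\mu h_a(x)(y-\Delta h_0(x))-\tfrac12\mu^2h_a(x)^2\big),\\
\bar w(a,s)&=\min\{\tilde w(a,s),\ \tilde w(a,-s)+u,\ 2\},\\
w'&=\bar w\cdot\mathbf 1\{|\bar w|\ge1/4\}.
\end{aligned}$$
In an alternative environment, task $i$ is retained with probability $w'(\theta_i)/\tilde w(\theta_i)$. In the null environment, it is retained with probability $|w'|/|\tilde w|$. If the task is retained, $w'$ replaces $w$.

Let $\mathbb P_0$ be the law of the interaction in the null environment. Let $\mathbb P$ be its law in the alternative with i.i.d. uniform types. We include the learner's randomness and the retention decisions in the history.

**The posterior.** Under $\mathbb P$, the posterior $\pi$ of the current type is proportional to $w$. This is true when a task starts. Observing a reward makes the posterior proportional to $\tilde w$, and retention then makes it proportional to $w'$. It follows that the retention probability given the history is $|w'|/|\tilde w|$ under $\mathbb P$, exactly as under $\mathbb P_0$.

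At the start of a live round we have $|w|\ge1/4$, $w\le2$ and $|w(a,+)-w(a,-)|\le u$. Hence, for all $a$,
$$\pi(a,+)+\pi(a,-)\le\frac8K,\qquad|\pi(a,+)-\pi(a,-)|\le\frac{2u}K.\tag{2}$$

**Step 1: live rounds are costly.** By (2), the posterior probability of $s_i=+1$ is at least $1/2-u$. If $s_i=+1$, then $f_i^*\ge\mu-\Delta=2\Delta$. In either case $f_i^*\ge\Delta$, since $h_{a_i}\to0$ along any sequence on which $h_0\to1$.

Again by (2), every action has posterior mean at most $\Delta+2u\mu/K\le\Delta(1+6u)$. Each live round therefore has conditional expected regret at least
$$\Delta(1/2-7u)\ge\Delta/4.\tag{3}$$

**Step 2: tasks are not dropped too quickly.** Call a task *quick* if it is dropped while the total information of the actions played on it, including the last one, is at most $m$. We claim that, given the history at its start, a task is quick with $\mathbb P$-probability at most $1/2$.

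Let $\mathbb Q$ be the law of the continuation in which the task is never dropped and rewards have mean $\Delta h_0(x)$. The weights follow the same recursion, and zero weights stay zero. Index the rounds of the task by $n$, and let $I_n$ be the information of its first $n$ actions.

The likelihood ratios and retention probabilities telescope. On the event that the task has type $\theta$ and reaches round $n$, its first $n$ action–reward pairs therefore have density $\tilde w_n(\theta)/(2K)$ with respect to $\mathbb Q$. Consequently,
$$\mathbb P(\text{quick})=\mathbb E_{\mathbb Q}\sum_{n:\,I_n\le m}\Big[\big(|\tilde w_n|-|\bar w_n|\big)+\big(|\bar w_n|-|w_n'|\big)\Big].\tag{4}$$
The second difference is nonzero at most once, and is then below $1/4$. To bound the first, let
$$\Phi(w)=\frac1u\sum_a\big(w(a,+)-w(a,-)\big)^2+\sum_\theta\big(w(\theta)-1\big)_+^2 .$$

We can obtain $\bar w$ from $\tilde w$ in two stages. First cap each weight at 2. This does not increase any $|w(a,+)-w(a,-)|$, and for a weight $z>2$ it lowers the second sum by $(z-1)^2-1\ge2(z-2)$. Next, in each pair that differs by $z>u$, lower the larger weight by $z-u$. This does not increase the second sum, and it lowers the first term by $(z^2-u^2)/u\ge2(z-u)$. Thus $\Phi$ falls by at least twice the weight removed. Since $\Phi(0)=0$,
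$$4K\big(|\tilde w_n|-|\bar w_n|\big)\le\Phi(\tilde w_n)-\Phi(w_n').\tag{5}$$

Under $\mathbb Q$, given the action $x_n$, the vector $\tilde w_n$ has mean $w_n$. At most one pair of weights moves, and each weight in that pair has variance at most $4(e^{\mu^2\iota(x_n)}-1)\le8\mu^2\iota(x_n)$. The functions $z^2$ and $(z-1)_+^2$ have 2-Lipschitz derivatives, so
$$\mathbb E_{\mathbb Q}\big[\Phi(\tilde w_n)-\Phi(w_n)\mid\text{past},x_n\big]\le\Big(\frac{32}u+16\Big)\mu^2\iota(x_n)\le\frac{48\mu^2}{u}\,\iota(x_n).$$
The event $\{I_n\le m\}$ is determined before the $n$-th reward. Moreover $w_{n+1}=w_n'$, $\Phi(w_1)=0$ and $\Phi\ge0$. Summing (5), the first differences in (4) contribute at most $48\mu^2m/(4Ku)=1/4$. This proves the claim.

**Step 3: the learner cannot afford to explore.** Let $\mathcal B$ be the event that the total information of the live rounds exceeds $I^*$. In the null environment, action $x$ has regret at least $\beta\Delta\iota(x)$. By Markov's inequality and the hypothesis,
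$$\mathbb P_0(\mathcal B)\le\frac{R(0)}{\beta\Delta I^*}<0.056.$$

Stop the history at exhaustion, at time $T$, or when an action takes the total information above $I^*$, whichever comes first. In the last case, stop before the reward is revealed. The stopped history determines $\mathcal B$. Actions and retention decisions have the same conditional laws under $\mathbb P$ and $\mathbb P_0$, so only rewards contribute to the divergence.

Consider an action $x$ in the support of $h_a$ for some $a\ge1$; other actions contribute nothing. Put $z=\mu^2\iota(x)\le u^2$ and $\pi_\pm=\pi(a,\pm)$. The conditional density of the reward under $\mathbb P$, relative to $\mathbb P_0$, is $1+\pi_+(L_+-1)+\pi_-(L_--1)$. The Gaussian likelihood ratios $L_\pm$ satisfy $\mathbb E_0L_\pm^2=e^z$ and $\mathbb E_0L_+L_-=e^{-z}$. By (2), the $\chi^2$-divergence is
$$(\pi_+-\pi_-)^2\sinh z+(\pi_++\pi_-)^2(\cosh z-1)\le\frac{8u^2z+64z^2}{K^2}\le\frac{72u^2\mu^2}{K^2}\,\iota(x).$$
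By the chain rule and $\mathrm{KL}\le\chi^2$, the stopped histories satisfy
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\frac{72u^2\mu^2I^*}{K^2}=\frac{3Nu^3}{8K}\le\frac38\cdot32^{-3}.$$
Pinsker's inequality gives $\mathbb P(\mathcal B)\le0.056+0.003<1/12$.

**Conclusion.** If the tasks are exhausted and $\mathcal B$ fails, then at least $3N/4$ tasks are quick. By Step 2 and Markov's inequality, this has probability at most $2/3$. So all $T$ rounds are live with probability at least $1-2/3-1/12=1/4$. By (3), the expected regret under $\mathbb P$ is at least $\Delta T/16$. Some fixed choice of types attains this value. ∎

### A.2 Examples of probes and proof of Corollary 1

Suppose $k(x_0,x_0)=1$ and $\dim\mathcal H\ge2$. Let $h_0=k(x_0,\cdot)$, let $e$ be a unit vector orthogonal to $h_0$, and put $\varsigma=\sup|e|>0$. Take $h_1=\pm e/\varsigma$, with the sign that makes $h_1^*=1$. Bessel's inequality gives $h_0^2+e^2\le1$, so $1-h_0\ge(1-h_0^2)/2\ge\varsigma^2h_1^2/2$. These are $(1,1/\varsigma,\varsigma^2/2)$-probes.

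For the Matérn kernel we use the usual bump functions [5]. Its RKHS norm is equivalent to the Sobolev norm of order $\nu+D/2$. A fixed smooth bump with values in $[0,1]$ and height 1, rescaled to width $\omega\le1$, therefore has norm $O(\omega^{-\nu})$. Placing $K+1$ disjoint bumps of width of order $K^{-1/D}$ gives $(K,C_0K^{\nu/D},1)$-probes.

Now take $\Delta=17AR^{\rm ind}/T$ and $K=\lfloor(6C_0\Delta)^{-D/\nu}\rfloor$. For $C$ large, the condition on $T$ ensures $K\ge N$ and $\Delta\le1/96$. Since $R(2)<\Delta T/16$, Theorem 1 gives
$$R(0)>10^{-6}KN/\Delta\ge c'N\Delta^{-1-D/\nu}=cA^{-1-D/\nu}R^{\rm ind}.\qquad∎$$

### A.3 Proof of Proposition 1

Use zero noise, round-robin arrivals, and $f_i=(1/2,0)$ for all $i$. The learner pulls the second arm at most $N/2$ times, so at least $N/2$ tasks never receive that arm. Change these tasks to $(1/2,3/4)$. The observations, and hence the actions, stay the same. The regret is now $1/4$ in at least $T/2$ rounds. ∎

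## B Matching Guarantees through Auditing

### B.1 Preliminaries

**Effective dimension.** Draw $x_1,\dots,x_T$ i.i.d. from $p$, and let $W_t=I+\sum_{s<t}\phi(x_s)\phi(x_s)^\top$. Operator convexity of the inverse gives $\mathbb EW_t^{-1}\succeq(I+T\Sigma(p))^{-1}$. Using $z\le2\ln(1+z)$ on $[0,1]$,
$$\operatorname{tr}\big(\Sigma(p)V(p)^{-1}\big)\le\mathbb E\sum_{t\le T}\|\phi(x_t)\|^2_{W_t^{-1}}\le2\,\mathbb E\ln\det W_{T+1}\le4\gamma_T^{\rm st}.$$

**Bounded rewards.** Replace $\xi_t$ by zero when $|\xi_t|>\sqrt{12\ln T}$. The result has a mean $a$ with $|a|\le2T^{-3}$. Recenter it by subtracting $\operatorname{sign}(a)$ with an independent probability $|a|$. The new noise is i.i.d. and centered, and it equals the old noise in all rounds with probability $1-O(T^{-2})$. We may therefore assume $|y_t|\lesssim1$.

**Concentration.** We use the following case of [14, Theorem 3.4]. Let $X_t$ be martingale differences in a Euclidean space with $\|X_t\|\le c$ and $\sum_t\mathbb E_t\|X_t\|^2\le c^2$, where $\mathbb E_t$ is the conditional expectation. Then, for $z\ge7$,
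$$\mathbb P\Big(\max_t\Big\|\sum_{s\le t}X_s\Big\|\ge zc\Big)\le2e^{-z}.\tag{6}$$
Suppose instead that $\|X_t\|\le c_t$, where $c_t$ is predictable and polynomially bounded in $NT|\mathcal X|$. Then with high probability, for all $t\le T$,
$$\Big\|\sum_{s\le t}X_s\Big\|\lesssim1+\max_{s\le t}c_s+\Big(\sum_{s\le t}\mathbb E_s\|X_s\|^2\Big)^{1/2}.\tag{7}$$
To see this, apply (6) for each $c=1,2,4,\dots$ to the sequence stopped just before the right side of (7) exceeds $c$.

We use these inequalities polynomially many times. Taking $z$ to be a large multiple of $\ln(NT|\mathcal X|)$, all conclusions hold together with probability $1-O(1/T)$. The failure event adds $O(1)$ to the expected regret.

**The designs.** Optimality of $p_m$, in the direction of a point mass at $x$, gives
$$g_m(x)+\eta_m\sigma_m(x)^2\le g_m(p_m)+\Delta_m\quad\text{for all }x.\tag{8}$$
In particular $\sigma_0^2\le d$ and $\sigma_m^2\le3/\eta_m\le3n_m$.

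**The estimates.** From now on, $\mathbb E_t$ conditions on everything that precedes the draw of $x_t$. Write
$$v_t=f_{i_t}+e_t+\zeta_t,\qquad e_t=-\tfrac1TV(q_t)^{-1}f_{i_t},\qquad\mathbb E_t\zeta_t=0.$$
We have $V(q_t)\succeq V_m/2$, $V(q_t)\succeq\alpha_tV_0$ and $V(q_t)\succeq I/T$. We also have $\mathbb E_t\langle a,v_t\rangle^2\lesssim\|a\|^2_{V(q_t)^{-1}}$ for every vector $a$, and $\|v_t\|_{V_m}^2\le2y_t^2\|\phi(x_t)\|^2_{V(q_t)^{-1}}$. These facts give
$$\|e_t\|_{V_m}^2\le\frac2T,\qquad\mathbb E_t\langle a,\zeta_t\rangle^2\lesssim\|a\|^2_{V_m^{-1}},\qquad\mathbb E_t\|\zeta_t\|^2_{V_m}\lesssim d,\qquad\|\zeta_t\|_{V_m}^2\lesssim\min\Big\{n_m,\frac d{\alpha_t}\Big\}.\tag{9}$$

### B.2 Proof of Lemma 1

For a completed epoch $m$, we have $n_m\le T$. Let $\bar f_m$ be the mean of the $f_{i_t}$ over that epoch. By (6) and (9), $|\hat v(x)-\bar f_m(x)|\lesssim\sigma_m(x)/\sqrt{n_m}$ for all $x$. Since $\bar f_m$ is feasible in step 4, there is a polylogarithmic $P$, independent of $m$, such that
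$$|g_{m+1}(x)-\bar f_m(x)|\le\frac{P\sigma_m(x)}{\sqrt{n_m}}\le\frac{\eta_m\sigma_m(x)^2}8+2P^2\Delta_m.\tag{10}$$
The second inequality uses $1/(\eta_mn_m)\le\Delta_m$.

**Part (a).** Let $G=f_\circ^*-f_\circ$ and
$$E_m=\max_x\big\{|g_m(x)-f_\circ(x)|-G(x)/4\big\}\ge0.$$
Applying (8) at a maximizer of $f_\circ$,
$$f_\circ^*-E_m-\Delta_m\le g_m(p_m)\le f_\circ^*-\tfrac34G(p_m)+E_m.$$
Together with (8) at a general $x$, this yields
$$|g_m(p_m)-f_\circ^*|\le E_m+\Delta_m,\qquad G(p_m)\le\tfrac43(2E_m+\Delta_m),\qquad\eta_m\sigma_m^2\le\tfrac54G+2E_m+\Delta_m.\tag{11}$$
Since $\|\bar f_m-f_\circ\|\le\epsilon$, (10) and (11) give $E_{m+1}\le E_m/4+\epsilon+(2P^2+1)\Delta_m$. We have $E_0\le1=\Delta_0$ and $\Delta_m\le2\Delta_{m+1}$. By induction, $E_m\le4(2P^2+1)\Delta_m+2\epsilon$. Part (a) follows from (11) and $|f_i-f_\circ|\le\epsilon$.

**Part (b).** Note that $A_m\preceq V_m$ and $A_m\preceq I/d$. The case $m=0$ is immediate. For the later epochs, $\epsilon\le\Delta$ and (11) give
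$$\mathbb E_{x\sim p_{m+1}}\sigma_m(x)^2\le\eta_m^{-1}\big(\tfrac54G(p_{m+1})+2E_m+\Delta_m\big)\lesssim d.$$
By the first inequality in (10), $\|g_{m+1}-\bar f_m\|^2_{V_{m+1}}\lesssim d/n_m+1/T\lesssim d/n_{m+1}$. Also $\|f_i-\bar f_m\|^2_{A_{m+1}}\le4\Delta^2/d$. The triangle inequality proves (b).

Finally, if the $s$-th round of the copy lies in epoch $m$, then $s\le\frac43d4^m$. So $\Delta_m\le\Delta+\sqrt{4d/(3s)}$, and summing over $s\le n$ proves the last claim. ∎

### B.3 Proof of Lemma 2

Condition on the start of epoch $m$, fix $j\ge1$, and write $\ell=\ell_j$ and $\delta_i=f_i-g_m$. In this proof, all norms and inner products are those of $A_m$. Since $A_m\preceq V_m$, (9) implies that in rounds of level at most $j$,
$$\|e_t\|^2\le2/T,\qquad\mathbb E_t\langle a,\zeta_t\rangle^2\lesssim\|a\|^2,\qquad\mathbb E_t\|\zeta_t\|^2\lesssim d,\qquad\|\zeta_t\|^2\lesssim\ell.\tag{12}$$
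The choice of $J$ gives $J\ge4$, $NJd\le5H^2$ and $4N/J\le H$.

Let $s_i$ be the current number of audited visits of task $i$ in the epoch, and let $\mathcal I=\{i:s_i>(J-1)\ell\}$. Every task in $\mathcal I$ has had at least $(J/2-1)\ell\ge J\ell/4$ visits at level $j-1$. Therefore
$$M:=\sum_{i\in\mathcal I}\ell\|\delta_i\|^2\le4S_{j-1}/J\le S_{j-1}.\tag{13}$$

For a level-$j$ round, write $z_t=\bar v_t-g_m=\delta_{i_t}+\bar e_t+\bar\zeta_t$, where bars denote means over the window. Then
$$U_j-S_j=\underbrace{\sum_t\big(\langle z_t,e_t\rangle+\langle\bar e_t,\delta_{i_t}\rangle\big)}_{\text{regularization error}}+\underbrace{\sum_t\langle z_t,\zeta_t\rangle}_{\text{noise}}+\underbrace{\sum_t\langle\bar\zeta_t,\delta_{i_t}\rangle}_{\text{selection error}}.$$

**Bounding the regularization error.** For a given task and visit count, membership of a round in the corresponding window is predictable. So (6), (12) and a union bound give $\|\bar\zeta_t\|^2\lesssim d/\ell$ for all windows. There are at most $\min\{T,NJ\ell\}$ rounds at level $j$. Hence
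$$\sum_t\|z_t\|^2\lesssim S_j+NJd\lesssim S_j+H^2.$$
By Cauchy–Schwarz, the regularization error is $\lesssim\sqrt{S_j}+H$ in absolute value.

**Bounding the noise.** The vector $z_t$ is predictable, so this term is a martingale. Its conditional variances sum to $\lesssim S_j+H^2$. Its increments have predictable bounds $\lesssim\sqrt\ell\,\|z_t\|\lesssim\sqrt M+\sqrt d$. By (7), it is $\lesssim\sqrt{S_j}+H+\sqrt M$ in absolute value.

**Bounding the selection error.** This is the term that nature can bias. Let $Z_{i,n}=\langle\zeta_t,\delta_i\rangle$, where $t$ is the $n$-th audited visit of task $i$. Define
$$c_n(s)=\frac1\ell\,\#\big\{s':\ n<s'\le n+\ell,\ \ J\ell<s'\le\min\{s,2J\ell\}\big\},\qquad c_n=c_n(\infty).$$
Then $0\le c_n(s)\le c_n\le1$. Moreover, $c_n=0$ unless $(J-1)\ell<n<2J\ell$, and $c_n(s)=c_n$ for $n\le s-\ell$. Exchanging the order of summation, the selection error equals
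$$\sum_i\sum_{n\le s_i}c_n(s_i)Z_{i,n}=\sum_i\sum_{n\le s_i}c_nZ_{i,n}-\sum_{i\in\mathcal I}\ \sum_{s_i-\ell<n\le s_i}\big(c_n-c_n(s_i)\big)Z_{i,n}.\tag{14}$$

The first sum on the right is a martingale in real time, since its coefficients do not depend on future arrivals. By (12), its conditional variances sum to $\lesssim S_j+M$ and its increments are $\lesssim\sqrt M$. By (7), it is $\lesssim1+\sqrt{S_j+M}$ in absolute value.

In the second sum, fix $i$ and a possible value of $s_i$. The inner sum then has at most $\ell$ terms, with deterministic coefficients in $[0,1]$. By (6) and (12), it is $\lesssim\sqrt\ell\,\|\delta_i\|$ in absolute value. A union bound makes this true for all $i$ and $s_i$. By Cauchy–Schwarz and (13), the second sum is $\lesssim\sqrt{NM}\le\sqrt{HS_{j-1}}$ in absolute value. Adding the three bounds proves the lemma.

**Fixed orders.** The lemma also holds for fixed orders with $J=4$ and $H=\sqrt{Nd}$. Only the last step used $4N/J\le H$. Condition on the audit coins, so that the counts $s_i$ at any given time are deterministic. Then (6) applies directly to the left side of (14) and bounds it by $\lesssim\sqrt{S_j+M}$. A union bound over time and (13) finish the proof. ∎

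### B.4 Proof of Theorem 2

We treat both choices of $(J,H)$ together. It suffices to show that the regret is $\lesssim r+\min\{\epsilon,\Delta\}T$. If $\Delta\ge1$, this follows from Lemma 1, so assume $\Delta<1$.

Put $Q=dH/\Delta=\rho\Delta T$. We have $\rho\le H/N\le1$, $\rho T\ge1$ and $1\le Q\le r$. Since $T\ge N^3$, both $H^4$ and $NH^2$ are at most $dT$. Together with $r\ge\sqrt{dT}$, this gives $\Delta\le d/H$, that is,
$$H^2\le Q.\tag{15}$$

We analyze the run in which alarms are ignored. It agrees with the real run up to the first alarm. By (6), its number $n$ of audited rounds satisfies $n\lesssim\rho T=dH/\Delta^2$. Write $r_t=f_{i_t}^*-f_{i_t}(q_t)$ for the conditional expected regret of round $t$.

**Lemma 3.** *For a suitable polylogarithmic $P_1$, the following hold with high probability.*

*(a) If $\epsilon\le\Delta$, the auditor raises no alarm, and the sum of $r_t+|f_{i_t}^*-b_t|$ over the audited rounds is $\lesssim Q$.*

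*(b) For every $\epsilon$, the sum of $(f_{i_t}^*-b_t)_+$ over the audited rounds strictly before the auditor's first alarm is $\lesssim Q$.*

*Proof.* If $d>N$, apply Lemma 1(a) to each task separately. Both sums are $\lesssim\sqrt{Ndn}\lesssim Q$, because $H=N$. Now let $d\le N$, so that $d\le H$.

(a) By Lemma 1(b), every $S_j$ is $\lesssim n\Delta^2/d+d\lesssim H$. By Lemma 2, every $U_j$ is $\lesssim H$. We take $P_1$ larger than the factor hidden in this bound, so no alarm occurs.

The rates $\alpha_t$ sum to at most $Jd$ for each task, level and epoch. There are logarithmically many levels and epochs. By Lemma 1(a) and (15), the required sum is $\lesssim n\Delta+\sqrt{dn}+NJd\lesssim Q$.

(b) Fix an epoch, and consider its last audited round before the alarm. At that time $U_j\le P_1H$ for all $j\ge1$. By Lemma 2, there is a polylogarithmic $P'\ge1$ such that $a_j=S_j/(P'H)$ satisfies
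$$a_j\le1+\sqrt{a_{j-1}},\qquad a_0\le4T.$$
By induction, $a_j\le4T^{2^{-j}}$. Thus $S_j\le8P'H$ whenever $2^j\ge\log_2T$.

The lower levels contain at most $2NJd\log_2T\lesssim Q$ rounds, and each contributes at most 2. For the remaining rounds, note that $\|\phi(x)\|^2_{A_m^{-1}}\le\sigma_m(x)^2+d$ and $\Delta/d\le\eta_m$. By (8), for every $x$,
$$\begin{aligned}
f_i(x)&\le g_m(x)+\frac\Delta d\big(\sigma_m(x)^2+d\big)+\frac d{4\Delta}\|f_i-g_m\|_{A_m}^2\\
&\le g_m(p_m)+2\Delta_m+\frac d{4\Delta}\|f_i-g_m\|_{A_m}^2 .
\end{aligned}$$
Summing over rounds, levels and epochs gives $\lesssim n\Delta+\sqrt{dn}+dH/\Delta\lesssim Q$. ∎

**From audited rounds to all rounds.** Let $B_t$ indicate that round $t$ is audited, and let $c_t\in[0,2]$ be determined before that coin is tossed. The martingale $\sum_s(B_s-\rho)c_s$ has conditional variances summing to at most $2\rho\sum_sc_s$. By (7), for all $t$,
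$$\sum_{s\le t}c_s\lesssim\frac1\rho\Big(1+\sum_{s\le t}B_sc_s\Big).\tag{16}$$
We apply this to the positive and negative parts of $f_{i_t}^*-b_t$, and recall that $Q/\rho=\Delta T$. In addition, (6) gives
$$\Big|\sum_{s\le t}\big(y_s-f_{i_s}(q_s)\big)\Big|\lesssim\sqrt T\le\Delta T\quad\text{for all }t.\tag{17}$$

**Similar tasks.** Suppose $\epsilon\le\Delta$. By Lemmas 1 and 3(a),
$$\sum_{t\le T}r_t\lesssim Q+\sqrt{dT}+\epsilon T.$$
This is both $\lesssim r+\epsilon T$ and $\lesssim\Delta T$. By Lemma 3(a), (16) and (17), for all $t$,
$$\sum_{s\le t}(b_s-y_s)\le\sum_{s\le t}(b_s-f_{i_s}^*)_++\sum_{s\le t}r_s+\sum_{s\le t}\big(f_{i_s}(q_s)-y_s\big)\lesssim\Delta T.$$
We take $P_2$ larger than the factor hidden here. Then no alarm occurs, and the regret is $\lesssim r+\epsilon T$.

**Arbitrary tasks.** If no alarm has occurred by the end of round $t$, then Lemma 3(b), (16) and (17) give
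$$\sum_{s\le t}r_s\le\sum_{s\le t}(f_{i_s}^*-b_s)_++\sum_{s\le t}(b_s-y_s)+\sum_{s\le t}\big(y_s-f_{i_s}(q_s)\big)\lesssim\Delta T.$$
The round of the alarm costs at most 2. By Lemma 1, the fresh copies cost $\lesssim\sqrt{NdT}\le\Delta T$. The regret is therefore $\lesssim\Delta T$ for every $\epsilon$. ∎

### B.5 Proofs of Theorem 3 and Corollary 2

Part (i) of Theorem 3 is Theorem 2 with $d\le K+1$ and parameter $2r$.

For part (ii), we first recall the standard argument of [2]. Let one uniformly random arm among $K+1$ have mean $\delta\le\frac14\sqrt{K/n}$, and let the others have mean zero, with standard Gaussian noise. By Pinsker's inequality, its expected number of pulls in $n$ rounds is at most
$$\frac n{K+1}+\frac{n\delta}2\sqrt{\frac n{K+1}}\le\frac{5n}8 .$$
The expected regret is thus at least $\delta n/4$.

Applying this to identical tasks with $n=T$ gives $R(0)\ge\sqrt{KT}/16$. Next, draw the tasks independently, present them in round-robin order, and take $n=\lfloor T/N\rfloor$ and $\delta=\min\{\epsilon/2,\frac14\sqrt{NK/T}\}$. For each task, the other tasks can be simulated by the learner's own randomness, so the bound applies task by task. This gives
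$$R(\epsilon)\ge c\min\{\epsilon T,\sqrt{NKT}\}.\tag{18}$$

Set $r=16R(0)\ge\sqrt{KT}$, and for $\epsilon>0$ let $\Delta=\min\{\epsilon/192,\ 10^{-6}KH_K/r\}$. We check that $\Delta\le H_K/(96N)$. If $K\ge N$, this holds because $\epsilon\le2$. If $K<N$, it holds because $r\ge\sqrt{KN^3}\ge KN$. Theorem 1 now gives
$$R(\epsilon)\ge R(6\Delta)\ge c\min\{\epsilon T,\ KH_KT/r\}.$$
Combining this with (18) and $R(\epsilon)\ge r/16$ proves (ii). ∎

For Corollary 2, Lemma 1 and the two standard lower bounds above show that
$$R^\star(\epsilon)=\sqrt{KT}+\min\{\epsilon T,\sqrt{NKT}\}$$
up to logarithmic factors. Let $\Pi=(H_K/\sqrt N)^{1/2}=N^{1/12}\min\{N,K\}^{1/6}$.

The choice $r=\Pi\sqrt{KT}$ gives $KH_KT/r=\Pi\sqrt{NKT}$, so $\Psi_r\lesssim\Pi R^\star$. This proves the upper bound.

Conversely, take any learner and its value of $r$ from Theorem 3(ii). If $r\ge\Pi\sqrt{KT}$, the ratio at $\epsilon=0$ is $\gtrsim\Pi$. Otherwise $\Psi_r(2)\ge\min\{2T,\Pi\sqrt{NKT}\}=\Pi\sqrt{NKT}$, because $\Pi^2\le N$ and $T\ge N^2K$. The ratio at $\epsilon=2$ is then $\gtrsim\Pi$. ∎
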